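\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\relu}{\mathrm{ReLU}^3}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[Optimal Width of NGD for PINNs]{Optimal Width and Quadratic Convergence of Natural Gradient Descent for $\mathrm{ReLU}^3$ Physics-Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Natural gradient descent (NGD) trains over-parameterized two-layer physics-informed neural networks (PINNs) at a linear rate independent of the Gram matrix. For the $\relu$ activation, however, the guarantee of Xu et al.\ needs width $\widetilde\Omega(d^8/\lambda_0^4)$, where $\lambda_0$ is the least eigenvalue of that matrix, and it excludes the learning rate $1$. For the same model, initialization and algorithm, we reduce the width to
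\[
\widetilde\Omega\Big(\min\Big\{\frac{d^4}{\theta^2\lambda_0^2},\ \frac{d^8}{n_1^2\lambda_0^4}\Big\}\Big),
\]
where $\theta$ is the separation of the samples and $n_1$ is the number of interior samples. This width serves all learning rates in $(0,1]$, and it also suffices for gradient descent. At learning rate $1$ we prove that NGD eventually converges quadratically, although the Jacobian is discontinuous. Finally, we show that the exponents are optimal for NGD: any sufficient width of the form $\theta^{-a}\lambda_0^{-b}$, with polynomial dependence on the size of the data, has $b\ge2$ and $a+b\ge4$.
\end{abstract}
\maketitle

\section{Introduction}

A physics-informed neural network (PINN) \cite{Raissi} approximates the solution of a partial differential equation by minimizing the residuals of the equation and of its boundary conditions at finitely many points. This least-squares problem is badly conditioned. The least eigenvalue $\lambda_0$ of its limiting Gram matrix tends to zero as points are added, and gradient descent (GD) slows down accordingly. Natural gradient methods are an effective remedy in practice \cite{MZ}.

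Xu, Du, Kong, Shan, Li and Huang \cite{Xu} (see also the conference version \cite{XuICLR}) explained this for two-layer networks. Their Theorem 4.7 shows that natural gradient descent (NGD) with learning rate $\eta\in(0,1)$ satisfies $L(k)\le(1-\eta)^kL(0)$. For the $\relu$ activation in spatial dimension $d$, it assumes the width
\begin{equation}\label{old}
m=\widetilde\Omega\Big(\frac1{(1-\eta)^2}\frac{d^8}{\lambda_0^4}\Big).
\end{equation}
For smooth activations they need less width, and they also obtain quadratic convergence at $\eta=1$. The difference arises because the Jacobian of a second-order residual contains $\sigma'''$, which for $\relu$ is a step function. In this paper we determine how much width this discontinuity costs, and we show that it does not prevent quadratic convergence.

\subsection{Contributions}
Let $\theta$ be the separation of the samples and $n_1$ the number of interior samples.
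\begin{itemize}
\item We replace $d^8/\lambda_0^4$ in \eqref{old} by $\min\{d^4/(\theta^2\lambda_0^2),\,d^8/(n_1^2\lambda_0^4)\}$, with no additional assumption (Theorem \ref{ngd}). Up to logarithms, this saves at least a factor $n_1^2$ on every data set. On a grid, the exponent of $1/\lambda_0$ falls from $4$ to $2+2/(d+1)$. The same width suffices for GD (Theorem \ref{gd}).
\item We cover the full step $\eta=1$ at this width. All steps contract, and all but at most $mn_1$ of them satisfy an explicit quadratic estimate (Theorem \ref{quad}).
\item We prove that the bound $\theta^{-2}\lambda_0^{-2}$ for NGD is optimal among power laws in $\theta$ and $\lambda_0$ (Corollary \ref{opt}). Below this width, the first step can stall or increase the loss.
\end{itemize}

\subsection{Related Works}

\textbf{First-order optimizers.} The analysis of ReLU regression through the stability of the Gram matrix goes back to Du et al.\ \cite{Du}. The width was later reduced by finer control of the activation patterns \cite{SY,OS20}, especially for random or nearly orthogonal inputs \cite{SY,Raz}, and by changing the initialization \cite{Mun}. Gao, Gu and Ng \cite{GGN} treated $\relu$ PINNs, and \cite{Xu} improved their learning rate and width. More recently, Lyu \cite{Lyu} analyzed GD for general linear constraints at width of order $\lambda_0^{-3}$. Gao \cite{Gao} analyzed Adam for $\tanh$ networks, at width of order $\lambda_0^{-2}$ for regression, with an extension to PINNs. Both works rely on a Lipschitz Jacobian, which is not available here. Eigenvalue bounds in terms of separation are known for regression \cite{OS20} and for the Poisson equation \cite{JW}. We use a bound of this kind as a tool, and derive it by the familiar method of Hermite expansions and high tensor powers \cite{OS20,NM}.

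\textbf{Second-order optimizers.} For regression, NGD converges linearly with ReLU \cite{ZMG} and quadratically with smooth activations \cite{Cai}. Both results use widths quartic in the inverse least eigenvalue. Regularized Newton and Gauss--Newton methods for PINNs are studied in the over-parameterized limit in \cite{RSS}. To our knowledge, \eqref{old} is the best previous width for NGD on $\relu$ PINNs. Our contraction argument is in the spirit of affine invariant Newton theory \cite{Deu}. Comparing an iterate with the limit, as we do for the quadratic rate, is the idea behind semismooth Newton methods \cite{QS}. See \cite{PT,Pinta} for underdetermined systems.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$, and $I\{E\}$ for the indicator of $E$. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|_2$. The standard Gaussian density is $\gamma$, and $\|\cdot\|_\gamma$ is the norm of $L^2(\gamma)$. The letter $C$ denotes universal constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. For width $m$, sample size $n$ and failure probability $\delta\in(0,1)$, put
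\[
\ell=\log(8mnd/\delta)\ge2,\qquad a\lessapprox b\iff a\le\ell^Cb .
\]
The symbol $\widetilde\Omega$ also hides powers of $\ell$. Inequalities between vectors are entrywise. For $X=(X_1,\dots,X_m)\in(\R^{d+2})^m$, we set $X^\sharp=(|X_r|)_{r\in[m]}$.

\subsection{Organization of this Paper}
Section 2 describes the model. Section 3 contains the stability estimate and its consequence for GD. Section 4 treats NGD, and Section 5 gives the lower bounds. Sections 6 and 7 discuss limitations and open questions. The proofs are in the Appendix.

\section{Problem Setup}

As in \cite{Xu}, the equation is
\[
\partial_t\mathsf u-\Delta\mathsf u=f\ \text{ in }(0,T)\times\Omega,\qquad
\mathsf u=g\ \text{ on }(\{0\}\times\Omega)\cup([0,T]\times\partial\Omega),
\]
where $\Omega\subset\R^d$ and $[0,T]\times\bar\Omega$ lies in the unit ball. Every point is augmented by a last coordinate equal to $1$, so that $1\le|x|\le\sqrt2$. The network is
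\[
\phi(x;W)=\frac1{\sqrt m}\sum_{r=1}^ma_r\sigma(w_r^Tx),\qquad\sigma(z)=z_+^3,\qquad W=(w_1,\dots,w_m).
\]
The weights $w_r(0)\sim\mathcal N(0,I_{d+2})$ and the uniform signs $a_r$ are independent. Only $W$ is trained.

The samples $x_1,\dots,x_{n_1}$ are interior, and $x_{n_1+1},\dots,x_n$ are initial or boundary points. Here $n=n_1+n_2$ and $n_1,n_2\ge1$. Put $(n(i),y_i)=(n_1,f(x_i))$ for $i\le n_1$, and $(n(i),y_i)=(n_2,g(x_i))$ otherwise. Let $\hat x_i=x_i/|x_i|$. The indices $p,q$ always lie in $[n_1]$.

Write a single weight as $w=(w^0,\bar w,b)\in\R\times\R^d\times\R$. Its contribution to the $i$-th constraint is $\psi_i(w)=I\{w^Tx_i\ge0\}P_i(w)$, where
\[
P_p(w)=3(w^Tx_p)^2w^0-6(w^Tx_p)|\bar w|^2,\qquad P_i(w)=(w^Tx_i)^3\quad(i>n_1).
\]
The residual vector and the loss are
\[
u_i(W)=\frac1{\sqrt{n(i)}}\Big(\frac1{\sqrt m}\sum_{r=1}^ma_r\psi_i(w_r)-y_i\Big),\qquad L(W)=\frac12|u(W)|^2 .
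\]
The Jacobian $J(W)$ of $u$ is defined with the usual convention $\nabla\psi_i=I\{w^Tx_i\ge0\}\nabla P_i$. For $v\in\R^n$, the $r$-th block of $J(W)^Tv$ is $a_rG_v(w_r)/\sqrt m$, where
\[
G_v(w)=\sum_{i=1}^n\frac{v_i}{\sqrt{n(i)}}\nabla\psi_i(w).
\]
Let $H(W)=J(W)J(W)^T$, $H^\infty=\E H(W(0))$ and $\lambda_0=\lambda_{\min}(H^\infty)$. We use the norm
\[
\|v\|_H=(v^TH^\infty v)^{1/2}=\|G_v\|_\gamma\ge\sqrt{\lambda_0}\,|v| .
\]
Quantities evaluated at the iterate $W(k)$ are written $u(k)$, $J(k)$, $H(k)$ and $L(k)$.

\section{Improved Width of GD for Two-Layer PINNs}

\begin{assumption}\label{ass}
The samples are distinct, and $|f|,|g|\le U$ for some $U\ge1$.
\end{assumption}

Augmented points are parallel only when they are equal, so this is what \cite{Xu} assumes, with $U$ treated there as a constant. Assumption \ref{ass} is in force throughout. Define
\[
\theta=\min\Big\{1,\min_{i\ne j}|x_i-x_j|\Big\},\qquad K_s=\lceil Cs^{-2}\log(2n/s)\rceil\quad(0<s\le1),
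\]
with $C$ sufficiently large. Split $v\in\R^n$ as $(v^{\rm in},v^{\rm bd})\in\R^{n_1}\times\R^{n_2}$.

\begin{lemma}\label{gram}
(1) For a universal $c_0>0$, the number $c_0n_1\lambda_0/d^2$ is at most $1$, and at most $|x_p-x_q|$ for all $p\ne q$.

(2) For all $v\in\R^n$,
\[
\|v\|_H^2\gtrsim d^2K_\theta^{-1/2}\frac{|v^{\rm in}|^2}{n_1}+K_\theta^{-5/2}\frac{|v^{\rm bd}|^2}{n_2}.
\]
\end{lemma}

In particular $\lambda_0>0$. Our widths are expressed through
\[
\vartheta=\max\{\theta,\ c_0n_1\lambda_0/d^2\}\in(0,1].
\]
By Lemma \ref{gram}(1), the interior samples are $\vartheta$-separated.

\begin{lemma}\label{init}
If $m\ge\ell^Cd^2/\lambda_0$, then with probability at least $1-\delta/2$,
\[
\max_r|w_r(0)|\le B-1,\qquad|u(0)|\lessapprox dU,\qquad0.99\|v\|_H\le|J(0)^Tv|\le1.01\|v\|_H
\]
for all $v\in\R^n$, where $B=C\sqrt{d\ell}$.
\end{lemma}

We allow each neuron its own radius. For $R\in[0,\infty)^m$, define the convex set $\mathcal B(R)$ and the $n_1\times m$ matrix $A_R$ by
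\[
\mathcal B(R)=\{W:(W-W(0))^\sharp\le R\},\qquad(A_R)_{pr}=\frac d{\sqrt{mn_1}}I\{|\hat x_p^Tw_r(0)|\le R_r\}.
\]
The matrix $A_R$ records the interior activations that can switch inside $\mathcal B(R)$. To measure $R$, put
\[
\mu=\frac{d^2}{m\lambda_0},\qquad\mathcal T=\{2^{-j}\vartheta/4:\ j=0,1,\dots,\ 2^{-j}\ge\mu\},\qquad S_{p,t}=\{r:|\hat x_p^Tw_r(0)|\le t\}.
\]
If $\vartheta=\theta$, let
\[
\|R\|_*^2=\max_{p\in[n_1],\,t\in\mathcal T}\ \frac\vartheta t\sum_{r\in S_{p,t}}R_r^2 .
\]
If $\vartheta>\theta$, let $\|R\|_*=0$. Finally, set
\[
\tn R=\max\{|R|,\ \mu^{-1/2}\|R\|_\infty,\ \|R\|_*\},\qquad\tn X=\tn{X^\sharp}.
\]
This norm is monotone on nonnegative vectors. Its last term is large when the motion is concentrated on neurons close to a switching hyperplane.

\begin{lemma}\label{stab}
Let $m\ge\ell^Cd^2/\lambda_0$. With probability at least $1-\delta$, the conclusions of Lemma \ref{init} hold together with the following, where $\Lambda=\ell^C$. Suppose that
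\[
\rho\ge\frac d{\sqrt{\lambda_0}},\qquad\omega:=\frac{d\rho}{\vartheta\sqrt{m\lambda_0}}\le\frac18,\qquad\tn R\le\rho,\qquad W\in\mathcal B(R).
\]
Then $\max_r|w_r|\le B$, and for all $v\in\R^n$, $R'\in[0,\infty)^m$ and $X\in(\R^{d+2})^m$,
\begin{enumerate}
\item[(a)] $|(J(W)-J(0))^Tv|\le\Lambda\sqrt\omega\,\|v\|_H$;
\item[(b)] $\tn{J(W)^Tv}\le\Lambda\|v\|_H$;
\item[(c)] $|A_RR'|\le\Lambda\sqrt{\omega\lambda_0}\,\tn{R'}$;
\item[(d)] $|(J(W)-J(0))X|\le\Lambda\sqrt{\omega\lambda_0}\,\tn X$.
\end{enumerate}
\end{lemma}

\begin{remark}
The proof in \cite{Xu} bounds $J(W)-J(0)$ in Frobenius norm, which confines every neuron to a radius of about $\lambda_0/d^2$. Lemma \ref{stab} permits radii of about $\vartheta$. To obtain it, we split the indicator of each slab into a uniformly small part and an oscillating part. The oscillating parts of different samples are almost uncorrelated. We also show that no $G_v$ can concentrate on a slab much thinner than $\theta$.
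\end{remark}

\begin{theorem}\label{gd}
Suppose that $m\ge\ell^CU^2d^4/(\vartheta^2\lambda_0^2)$ and $0<\eta\le1/\|H^\infty\|_2$. With probability at least $1-\delta$, the GD iterates $W(k+1)=W(k)-\eta J(k)^Tu(k)$ satisfy
\[
L(k)\le(1-\eta\lambda_0/2)^kL(0)\qquad\text{for all }k\ge0 .
\]
\end{theorem}

This is the conclusion of \cite[Theorem 3.7]{Xu}, where the width is $\widetilde\Omega(d^8/\lambda_0^4)$.

\section{Convergence of NGD for Two-Layer PINNs}

With $J^+=J^T(JJ^T)^{-1}$, the NGD iteration is
\[
W(k+1)=W(k)-\eta J(k)^+u(k).
\]
Our main result is the following.

\begin{theorem}\label{ngd}
Let $\varepsilon\in(0,1/10]$ and
\begin{equation}\label{width}
m\ge\ell^C\,\frac{U^2d^4}{\varepsilon^4\vartheta^2\lambda_0^2}.
\end{equation}
With probability at least $1-\delta$, the following holds for every $\eta\in(0,1]$. All matrices $H(k)$ are invertible, $W(k)$ converges to a zero of $L$, and
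\begin{equation}\label{rate}
L(k+1)\le(1-\eta+\varepsilon\eta)^2L(k)\qquad\text{for all }k\ge0 .
\end{equation}
In particular, for given $\eta\in(0,1)$ and bounded $U$, we have $L(k)\le(1-\eta)^kL(0)$ for all $k$ with probability at least $1-\delta$ as soon as
\[
m=\widetilde\Omega\Big(\frac1{(1-\eta)^2}\min\Big\{\frac{d^4}{\theta^2\lambda_0^2},\ \frac{d^8}{n_1^2\lambda_0^4}\Big\}\Big).
\]
\end{theorem}

\begin{remark}
The second term of the minimum gives \eqref{old} divided by $n_1^2$. For the first term, note that $\lambda_0\le\operatorname{tr}(H^\infty)/n\lesssim d^2/n$. If $\theta\gtrsim n^{-\alpha}$, the width is therefore at most $(d^2/\lambda_0)^{2+2\alpha}$ up to logarithms, against $(d^2/\lambda_0)^4$ in \eqref{old}. A space-time grid in fixed dimension has $\alpha=1/(d+1)$. With $\varepsilon=1/10$, a single width covers all $\eta\in(0,1]$.
\end{remark}

The full step does better than \eqref{rate}.

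\begin{theorem}\label{quad}
Assume \eqref{width} and let $\eta=1$. On the event of Theorem \ref{ngd},
\begin{equation}\label{qrate}
|u(k+1)|\le\frac{C\sqrt{d\ell}}{\lambda_0\sqrt m}\,|u(k)|^2
\end{equation}
for all $k\ge0$ with at most $mn_1$ exceptions. In particular, NGD converges quadratically from some iteration on.
\end{theorem}

\begin{remark}
Corollary 4.9 of \cite{Xu} gives a quadratic estimate for smooth activations, with a coefficient of about $d^2/\sqrt{m\lambda_0^3}$. Theorem \ref{quad} does not assume that $u$ is differentiable at the limit. Any number of limiting weights may lie on switching hyperplanes.
\end{remark}

\begin{remark}
Suppose instead that $\sigma$ has bounded derivatives of orders one to four and that $\lambda_0>0$. Then $|G_v(w)-G_v(w')|\lesssim B^2|v||w-w'|$ on the ball of radius $B$. Hence (a), (b) and (d) of Lemma \ref{stab} hold with $\vartheta=1$, $\|\cdot\|_*=0$, and $\omega$ in place of $\sqrt\omega$. The proof of Theorem \ref{ngd} then gives the width $\widetilde\Omega(d^4/((1-\eta)\lambda_0^2))$, in place of $\widetilde\Omega(d^6/((1-\eta)\lambda_0^3))$ in \cite[Theorem 4.7(2)]{Xu}. This is the usual argument for a Lipschitz Jacobian \cite{OS19,PT}, and we claim no novelty for it. Theorem \ref{ngd} says that, for fixed $\eta$, the discontinuity costs only the further factor $\vartheta^{-2}$.
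\end{remark}

\section{Lower Bounds on the Width}

\begin{theorem}\label{lower}
Fix $\eta\in(0,1]$.

(1) Let $d=1$ and $\kappa\in(0,1)$. There is $U=U(\kappa)$ such that, for every sufficiently small $\theta$, some problem with three samples and separation $\theta$ has $\theta/\sqrt{\log(1/\theta)}\lesssim\lambda_0\lesssim\theta$ and the following property. For every $m$ with $\theta^{-3}\le m\le\theta^{-4}\log^{-C}(1/\theta)$, NGD gives $L(1)\ge(1-\kappa)L(0)$ with probability at least $0.9$.

(2) Let $d\ge100$. There is a sequence of problems and widths with
\[
\lambda_0\to0,\qquad\theta\ge\lambda_0^{4/d},\qquad U\le\lambda_0^{-50/d},\qquad\lambda_0^{-2+26/d}\le m\le\lambda_0^{-3},
\]
for which NGD gives $L(1)>L(0)$ with probability at least $0.9$.
\end{theorem}

In the first example, too few neurons separate two nearby points. In the second, a small fraction of the neurons receives almost the whole step and overshoots. In both, the data are chosen independently of the initialization.

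\begin{corollary}\label{opt}
Fix $\eta\in(0,1)$, $\delta=1/2$ and $a,b,c\ge0$. Suppose that for each $d$ there is $C_d$ such that, for all problems, the condition $m\ge C_d(\ell U)^c\theta^{-a}\lambda_0^{-b}$ guarantees that NGD satisfies $L(1)\le(1-\eta)L(0)$ with probability at least $1/2$. Then $b\ge2$ and $a+b\ge4$.
\end{corollary}

Theorem \ref{ngd} attains equality in both constraints. Moreover $\theta\le\vartheta\le1$ and $\lambda_0\lesssim d^2\vartheta$. Hence every admissible $\theta^{-a}\lambda_0^{-b}$ is at least $\vartheta^{-2}\lambda_0^{-2}$, up to a factor depending only on $d$ and $b$.

\section{Limitations}
We do not locate the exceptional steps in Theorem \ref{quad}, so \eqref{qrate} is not proved from the first iteration. The powers of $\ell$ are not optimized and may exceed those in \cite{Xu}. The lower bounds concern the worst-case dependence on $\theta$ and $\lambda_0$ of the rate $(1-\eta)^k$. They do not address the power of $d$, and they do not exclude slower convergence at smaller width. The second example uses data whose size grows slowly. All results are theoretical and concern the empirical loss.

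\section{Conclusion and Discussion}
For two-layer $\relu$ PINNs, width $\widetilde\Omega(d^4\theta^{-2}\lambda_0^{-2})$ suffices for GD and NGD, and these exponents of $\theta$ and $\lambda_0$ are optimal for NGD. The full NGD step is eventually quadratic, as it is for smooth activations. It remains open whether the number of exceptional steps is logarithmic with high probability, and whether a line search allows a smaller width.

\section*{Appendix}
\appendix

\section{Proof of Section 3}

Let $\Pi_K$ be the orthogonal projection of $L^2(\gamma)$ onto the Hermite components of degree at least $K$, applied to each coordinate. The facts we need about it are in Appendix D. For a function $F$ on $\R^{d+2}$, let $[F]\in\R^m$ have entries $|F(w_r(0))|/\sqrt m$.

We have $\nabla\psi_i=3(w^Tx_i)_+^2x_i$ for $i>n_1$. With $z=w^Tx_p$,
\begin{equation}\label{grad}
\nabla\psi_p(w)=6z_+w^0x_p+3z_+^2(1,0,0)-12z_+(0,\bar w,0)-6I\{z\ge0\}|\bar w|^2x_p .
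\end{equation}
Only the last term is discontinuous. Since $\sum_i|v_i|/\sqrt{n(i)}\le\sqrt2|v|$, it follows that
\begin{equation}\label{sup}
|G_v(w)|\lesssim|w|^2|v|,
\end{equation}
and, for $|w|,|w'|\le B$,
\begin{equation}\label{lip}
|G_v(w)-G_v(w')|\lesssim B|v||w-w'|+B^2\sum_p\frac{|v_p|}{\sqrt{n_1}}I\{|\hat x_p^Tw'|\le|w-w'|\}.
\end{equation}
Each $\psi_i$ is continuous. Along a segment, $w^Tx_i$ vanishes either identically or at most once. Therefore
\begin{equation}\label{ftc}
u(W')-u(W)=\int_0^1J(W+s(W'-W))(W'-W)\,ds .
\end{equation}

\subsection{Proof of Lemma \ref{gram}}
\begin{proof}
(1) First, $\lambda_0\le H^\infty_{11}\lesssim d^2/n_1$. For $p\ne q$, let $E$ be the event that $w^Tx_p$ and $w^Tx_q$ have different signs. It is independent of $|w|$, and its probability is $\angle(x_p,x_q)/\pi\lesssim|x_p-x_q|$. By \eqref{grad}, $|\nabla\psi_p-\nabla\psi_q|\lesssim|w|^2(|x_p-x_q|+I\{E\})$. Hence
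\begin{equation}\label{pair}
2n_1\lambda_0\le\|\nabla\psi_p-\nabla\psi_q\|_\gamma^2\lesssim d^2|x_p-x_q| .
\end{equation}

(2) For $i>n_1$, Lemma \ref{oned} gives $\|\Pi_K\nabla\psi_i\|_\gamma^2\asymp K^{-5/2}$. For an interior sample, write $w=z\hat x_p+w^\perp$ with $w^\perp\perp x_p$. By \eqref{grad},
\[
\nabla\psi_p=I\{z\ge0\}Q_2(w^\perp)+z_+Q_1(w^\perp)+z_+^2Q_0,\qquad Q_2(w^\perp)=-6\big|\overline{w^\perp}\big|^2x_p,
\]
where $Q_1$ is linear, $|Q_1(w^\perp)|\lesssim|w^\perp|$, and $Q_0$ is a constant vector with $|Q_0|\lesssim1$. For a polynomial $Y$ of degree at most two,
\[
\|\Pi_K(\varphi(z)Y(w^\perp))\|_\gamma\le\|\Pi_{K-2}\varphi\|_\gamma\|Y\|_\gamma .
\]
Thus $\|\Pi_K\nabla\psi_p\|_\gamma\lesssim dK^{-1/4}$ for $K\ge4$.

Conditional expectation given $z$ is a contraction that commutes with $\Pi_K$, and
\[
\E[\nabla\psi_p\mid z]=I\{z\ge0\}\E Q_2+z_+^2Q_0 .
\]
The spatial part of $\hat x_p$ has squared norm at most $1/2$, so $|\E Q_2|\ge6(d-1/2)\ge3d$. Lemma \ref{oned} now gives $\|\Pi_K\nabla\psi_p\|_\gamma\gtrsim dK^{-1/4}$ for $K\ge C$. By Lemma \ref{orth},
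\[
\|\Pi_KG_v\|_\gamma^2\asymp d^2K^{-1/2}\frac{|v^{\rm in}|^2}{n_1}+K^{-5/2}\frac{|v^{\rm bd}|^2}{n_2}\qquad(K\ge K_\theta).
\]
Taking $K=K_\theta$ proves (2).
\end{proof}

We record two consequences. Comparing the last display at $K$ and at $K_\theta$ gives
\begin{equation}\label{inverse}
\|\Pi_KG_v\|_\gamma^2\lesssim\Big(\frac{K_\theta}{K+1}\Big)^{1/2}\|v\|_H^2\qquad(K\ge0),
\end{equation}
the case $K<K_\theta$ being trivial. Next, suppose $\mu\le1$. Then $1/\vartheta\lesssim m$ and $1/\mu\lesssim m$. The smallest element $\tau_0$ of $\mathcal T$ lies in $[\mu\vartheta/4,\mu\vartheta/2]$. Hence $|\mathcal T|\lesssim\ell$, $\log(1/\tau_0)\lesssim\ell$ and $K_\vartheta\lessapprox\vartheta^{-2}$. Moreover,
\begin{equation}\label{coef}
d^2\vartheta\,|v^{\rm in}|^2/n_1\lessapprox\|v\|_H^2 .
\end{equation}
For $\vartheta=\theta$ this follows from Lemma \ref{gram}(2). Otherwise the left side equals $c_0\lambda_0|v^{\rm in}|^2$.

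\subsection{Proof of Lemma \ref{init}}
\begin{proof}
Choose the constant in $B$ so that $P(|w|>B-1)\le\delta/(8m^2)$. With probability at least $1-\delta/4$, all $r$ and $i$ satisfy $|w_r(0)|\le B-1$ and $|w_r(0)^Tx_i|\lesssim\sqrt\ell$. Since $|\psi_i(w)|\lesssim|w|^2|w^Tx_i|$, we then have $|\psi_i(w_r(0))|\lessapprox d$. Hoeffding's inequality for the signs gives $|u(0)|\lessapprox d+U$, outside a further event of probability $\delta/8$.

Regard $m^{-1}|G_v(w_r(0))|^2I\{|w_r(0)|\le B-1\}$ as a quadratic form in $(H^\infty)^{1/2}v$. By \eqref{sup}, its norm is $\lessapprox\mu$. By \eqref{sup} and Cauchy--Schwarz, the sum over $r$ has expectation between $(1-C\mu)\|v\|_H^2$ and $\|v\|_H^2$. Since $\mu\le\ell^{-C}$, Lemma \ref{chern} with $\delta'=\delta/8$ proves the last assertion.
\end{proof}

\subsection{Proof of Lemma \ref{stab}}
\begin{proof}
\emph{Step 1: splitting a slab.} Let $\tau_*=\vartheta/4$ and $N=\lceil\log_2(2n)\rceil$. For $\tau\in\mathcal T$, let $\pi_\tau$ be the orthogonal projection of $\gamma(z)I\{|z|\le\tau\}$ onto the polynomials of degree less than $N$ in $L^2([-\tau_*,\tau_*],dz)$. Set $q_\tau=\pi_\tau/\gamma$ on this interval and $q_\tau=0$ elsewhere, and put
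\[
\varphi_\tau(z)=I\{|z|\le\tau\}-q_\tau(z).
\]
Legendre polynomials are bounded by $1$ on $[-1,1]$, so the kernel of the projection is bounded by $N^2/(2\tau_*)$. Also, $\pi_\tau$ has at most $N$ monotone pieces. Writing $\mathrm{TV}$ for total variation, we obtain
\begin{equation}\label{split}
\|q_\tau\|_\infty\lessapprox\tau/\vartheta,\qquad\|\varphi_\tau\|_\infty+\mathrm{TV}(\varphi_\tau)\lessapprox1,\qquad\E|\varphi_\tau|+\E\varphi_\tau^2\lessapprox\tau .
\end{equation}
By construction, $\varphi_\tau$ is supported in $[-\tau_*,\tau_*]$ and is orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $N$.

For $p\ne q$, put $c=\hat x_p^T\hat x_q$ and $s=\sqrt{1-c^2}$. By \eqref{angle}, $s\ge2\tau_*$. The function
\[
\Gamma(z)=\E[\varphi_\tau(\hat x_q^Tw)\mid\hat x_p^Tw=z]=\frac1{s\sqrt{2\pi}}\int_{-\tau_*}^{\tau_*}\varphi_\tau(t)e^{-(t-cz)^2/(2s^2)}dt
\]
is entire. On the complex disc $|z|\le2\tau_*$, the exponential has modulus at most $e^{1/2}$, so $|\Gamma|\le\|\varphi_\tau\|_\infty$. By Cauchy's estimates, $\Gamma$ is within $2^{1-N}\|\varphi_\tau\|_\infty$ of its Taylor polynomial of degree $N-1$ on $[-\tau_*,\tau_*]$. Therefore
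\[
|\E\,\varphi_\tau(\hat x_p^Tw)\varphi_\tau(\hat x_q^Tw)|\le2^{1-N}\|\varphi_\tau\|_\infty\E|\varphi_\tau|\lessapprox\tau/n .
\]
For $\beta\in\R^{n_1}$, the function $F_{\tau,\beta}(w)=\sum_p\beta_p\varphi_\tau(\hat x_p^Tw)$ thus satisfies
\begin{equation}\label{F2}
\|F_{\tau,\beta}\|_\gamma^2\lessapprox\tau|\beta|^2 .
\end{equation}

\emph{Step 2: mass on slabs.} We have $\|\Pi_KF_{\tau,\beta}\|_\gamma^2\lessapprox(K+1)^{-1/2}|\beta|^2$ for every $K\ge0$. For $K\ge K_\vartheta$ this follows from \eqref{split} and Lemmas \ref{oned} and \ref{orth}. For $K<K_\vartheta$ it follows from \eqref{F2}, since $\tau\lessapprox K_\vartheta^{-1/2}$. Lemma \ref{slab} gives, for $t\in\mathcal T$,
\begin{equation}\label{Fslab}
\E[F_{\tau,\beta}^2I\{|\hat x_p^Tw|\le t\}]\lessapprox t|\beta|^2 .
\end{equation}
If $\vartheta=\theta$, the same lemma and \eqref{inverse} give
\begin{equation}\label{Gslab}
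\E[|G_v|^2I\{|\hat x_p^Tw|\le t\}]\lessapprox(t/\vartheta)\|v\|_H^2 .
\end{equation}

Apply Lemma \ref{chern} to the empirical versions of the quadratic forms in \eqref{F2}--\eqref{Gslab}, truncating $G_v$ as in the proof of Lemma \ref{init}. There are $\lesssim n_1|\mathcal T|^2$ such forms. Since $n_1/m\lesssim\mu\vartheta\le4\tau_0$, their summands obey
\[
m^{-1}F_{\tau,\beta}^2\lessapprox\tau_0|\beta|^2,\qquad m^{-1}|G_v|^2\lessapprox(\tau_0/\vartheta)\|v\|_H^2 .
\]
By a union bound, with probability at least $1-\delta$, the conclusions of Lemma \ref{init} hold together with
\begin{equation}\label{good}
|[F_{\tau,\beta}]|\lessapprox\sqrt\tau\,|\beta|,\qquad\|[F_{\tau,\beta}]\|_*\lessapprox\sqrt\vartheta\,|\beta|,\qquad\|[G_v]\|_*\lessapprox\|v\|_H
\end{equation}
for all $\tau\in\mathcal T$, $\beta$ and $v$. The rest of the proof is deterministic.

\emph{Step 3: proof of (a) and (b).} Let $\mathbf1=(1,\dots,1)$. From $\tau_0\le\mu\vartheta$ we get $\tn{\tau_0\mathbf1}\le\sqrt{m\mu}\le\rho$. Replacing $R$ by $R+\tau_0\mathbf1$ enlarges $\mathcal B(R)$ and $A_R$, so we may assume
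\[
\tn R\le2\rho,\qquad\tau_0\le R_r\le2\rho\sqrt\mu=2\omega\vartheta\le\tau_* .
\]
In particular $|w_r|\le B$. Given $v$, put $\tilde v=(|v_p|)_{p\in[n_1]}$, $\beta=\tilde v/\sqrt{n_1}$ and
\[
V=\frac{d|v|}{\vartheta\sqrt m}R,\qquad\text{so that}\qquad\tn V\le2\omega\sqrt{\lambda_0}\,|v|.
\]
By \eqref{lip},
\begin{equation}\label{entry1}
\big((J(W)-J(0))^Tv\big)^\sharp\lessapprox V+A_R^T\tilde v .
\end{equation}
For each $r$, choose $\tau_r\in\mathcal T$ with $R_r\le\tau_r\le2R_r$. Then $I\{|z|\le R_r\}\le\varphi_{\tau_r}(z)+\|q_{\tau_r}\|_\infty$. Since $\beta\ge0$ and $\sum_p\beta_p\le|v|$, \eqref{split} gives
\begin{equation}\label{entry2}
A_R^T\tilde v\lessapprox V+d\sum_{\tau\in\mathcal T,\ \tau\le4\omega\vartheta}[F_{\tau,\beta}].
\end{equation}
By \eqref{good},
\begin{equation}\label{ATv}
|A_R^T\tilde v|\lessapprox\omega\sqrt{\lambda_0}\,|v|+d\sqrt{\omega\vartheta}\,|\beta|,\qquad
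\|A_R^T\tilde v\|_*\lessapprox\omega\sqrt{\lambda_0}\,|v|+d\sqrt\vartheta\,|\beta| .
\end{equation}
By \eqref{coef}, $d\sqrt\vartheta|\beta|\lessapprox\|v\|_H$. So \eqref{entry1} and the first bound in \eqref{ATv} prove (a).

For (b), we check the three terms of the norm. The Euclidean term is controlled by (a) and Lemma \ref{init}. The maximum is controlled by \eqref{sup}. The seminorm $\|\cdot\|_*$ is controlled by the last bound in \eqref{good}, by \eqref{entry1}, and by the second bound in \eqref{ATv}.

\emph{Step 4: proof of (c) and (d).} If $\vartheta>\theta$, then $d\sqrt\vartheta|\beta|\lesssim\sqrt{\lambda_0}|v|$. As $A_R$ has nonnegative entries, \eqref{ATv} gives $\|A_R\|_2\lessapprox\sqrt{\omega\lambda_0}$, which implies (c).

If $\vartheta=\theta$, we use
\[
I\{|\hat x_p^Tw_r(0)|\le R_r\}\le\sum_{t\in\mathcal T}\frac{2R_r}tI\{r\in S_{p,t}\},
\]
which follows by considering $t=\tau_r$. Cauchy--Schwarz on each $S_{p,t}$ yields
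\[
(A_RR')_p\le\frac d{\sqrt{mn_1}}\cdot\frac{2|\mathcal T|}\vartheta\|R\|_*\|R'\|_* .
\]
Hence $|A_RR'|\le4|\mathcal T|\omega\sqrt{\lambda_0}\,\tn{R'}$, and (c) holds in this case too.

Finally, for a unit vector $v$, \eqref{entry1} gives
\[
|v^T(J(W)-J(0))X|\lessapprox|V||X|+|A_RX^\sharp|.
\]
Together with (c), this proves (d).
\end{proof}

\subsection{Proof of Theorem \ref{gd}}
The following choices are used for both GD and NGD. For GD, take $\varepsilon=1/10$. We work on the event of Lemma \ref{stab}. Enlarge $\Lambda=\ell^C$ so that $|u(0)|\le\Lambda dU$ and $B^2\le\Lambda d$, and set
\[
\rho=\frac{5\Lambda^2dU}{\sqrt{\lambda_0}},\qquad\text{so that}\qquad\omega=\frac{5\Lambda^2d^2U}{\vartheta\lambda_0\sqrt m}.
\]
For any fixed universal $c_1\in(0,1/100]$, a large enough exponent in \eqref{width} gives
\begin{equation}\label{small}
\Lambda^3\sqrt\omega\le c_1\varepsilon .
\end{equation}
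Thus, whenever $\tn R\le\rho$ and $W\in\mathcal B(R)$,
\begin{equation}\label{frame}
|(J(W)-J(0))^Tv|\le0.01\|v\|_H,\qquad0.98\|v\|_H\le|J(W)^Tv|\le1.02\|v\|_H .
\end{equation}
Let $R(k)=\sum_{j<k}(W(j+1)-W(j))^\sharp$. The convex set $\mathcal B(R(k))$ contains $W(0),\dots,W(k)$.

\begin{proof}
We use the path-length argument of \cite{OS19} in the norm $\tn\cdot$. Suppose that $\tn{R(k)}\le\rho$ and that, for all $j<k$,
\begin{equation}\label{descent}
|u(j+1)|^2\le|u(j)|^2-\tfrac\eta2\|u(j)\|_H^2 .
\end{equation}
Then $|u(j)|-|u(j+1)|\ge\frac14\eta\sqrt{\lambda_0}\|u(j)\|_H$ for $j<k$. Also $\eta\|u(k)\|_H\le|u(0)|/\sqrt{\lambda_0}$. By Lemma \ref{stab}(b),
\[
\tn{R(k+1)}\le\Lambda\sum_{j\le k}\eta\|u(j)\|_H\le5\Lambda|u(0)|/\sqrt{\lambda_0}\le\rho .
\]
By \eqref{ftc}, $u(k+1)=u(k)-\eta\bar JJ(k)^Tu(k)$, where $\bar J$ is an average of Jacobians on $\mathcal B(R(k+1))$. By \eqref{frame},
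\[
\langle\bar J^Tv,J(k)^Tv\rangle\ge0.94\|v\|_H^2,\qquad|\bar JJ(k)^Tv|^2\le1.09\|H^\infty\|_2\|v\|_H^2 .
\]
Expanding $|u(k+1)|^2$ gives \eqref{descent} for $j=k$, which closes the induction. The theorem follows from \eqref{descent} and $\|v\|_H^2\ge\lambda_0|v|^2$.
\end{proof}

\section{Proof of Section 4}

\subsection{Proof of Theorem \ref{ngd}}
\begin{proof}
Let $\tn R\le\rho$ and $W,W'\in\mathcal B(R)$. By \eqref{frame}, $H(W)$ is invertible. For $y\in\R^n$ and $v=H(W)^{-1}y$, we have $0.96\|v\|_H^2\le v^Ty\le\|v\|_H|y|/\sqrt{\lambda_0}$. Hence
\begin{equation}\label{inv}
\|H(W)^{-1}y\|_H\le2|y|/\sqrt{\lambda_0}.
\end{equation}
Lemma \ref{stab}(b) and \eqref{frame} give
\begin{equation}\label{step}
\tn{J(W)^+y}\le\frac{2\Lambda|y|}{\sqrt{\lambda_0}},\qquad|J(W)^+y|\le\frac{|y|}{0.98\sqrt{\lambda_0}} .
\end{equation}
Applying Lemma \ref{stab}(d) at $W$ and at $W'$, and then \eqref{small}, we get
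\begin{equation}\label{affine}
|J(W')J(W)^+y-y|=|(J(W')-J(W))J(W)^+y|\le4\Lambda^2\sqrt\omega\,|y|\le\varepsilon|y| .
\end{equation}

Suppose that $\tn{R(k)}\le\rho$ and that \eqref{rate} holds for all earlier steps. Then $W(k+1)$ is defined, and by \eqref{step},
\[
\tn{R(k+1)}\le\frac{2\Lambda|u(0)|}{\sqrt{\lambda_0}}\sum_{j\ge0}\eta(1-\eta+\varepsilon\eta)^j=\frac{2\Lambda|u(0)|}{(1-\varepsilon)\sqrt{\lambda_0}}\le\rho .
\]
So \eqref{affine} holds with $W=W(k)$ and any $W'$ on the segment to $W(k+1)$. By \eqref{ftc},
\[
|u(k+1)-(1-\eta)u(k)|\le\varepsilon\eta|u(k)| .
\]
This gives \eqref{rate} and closes the induction. The path has finite length, so $W(k)$ converges. Its limit is a zero of the continuous function $L$.

For the last assertion, take $\varepsilon=\sqrt{1-\eta}/10$. Then $\varepsilon\le\sqrt{1-\eta}/(1+\sqrt{1-\eta})$, which is equivalent to $1-\eta+\varepsilon\eta\le\sqrt{1-\eta}$.
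\end{proof}

\subsection{Proof of Theorem \ref{quad}}
\begin{proof}
Let $W^*=\lim W(k)$, $R=\lim R(k)$ and $R'(k)=R-R(k)$. Then $\tn R\le\rho$, and $\mathcal B(R)$ contains $W^*$ and all iterates. Since $|u(j+1)|\le\varepsilon|u(j)|$, \eqref{step} gives
\begin{equation}\label{tail}
\tn{R'(k)}\le3\Lambda|u(k)|/\sqrt{\lambda_0},\qquad|W(k)-W^*|\le2|u(k)|/\sqrt{\lambda_0}.
\end{equation}
We estimate from both sides the remainder
\[
Z_k=u(W^*)-u(k)-J(k)(W^*-W(k)).
\]
Since $u(W^*)=0$, the update rule gives
\[
Z_k=J(k)(W(k+1)-W^*)=\sum_{j>k}J(k)J(j)^+u(j).
\]
By \eqref{affine},
\begin{equation}\label{Zlow}
|Z_k|\ge\Big(1-\varepsilon-\frac{(1+\varepsilon)\varepsilon}{1-\varepsilon}\Big)|u(k+1)|\ge\frac12|u(k+1)| .
\end{equation}

For the upper bound, write $I_i(w)=I\{w^Tx_i\ge0\}$. For $|w|,|w^*|\le B$,
\begin{align*}
\psi_i(w^*)-\psi_i(w)-\nabla\psi_i(w)^T(w^*-w)
&=I_i(w)\big[P_i(w^*)-P_i(w)-\nabla P_i(w)^T(w^*-w)\big]\\
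&\quad+(I_i(w^*)-I_i(w))P_i(w^*).
\end{align*}
The bracket is $O(B|w-w^*|^2)$. If the indicators differ, then $|\hat x_i^Tw^*|\le|w-w^*|$. So for $i>n_1$ the last term is also $O(B|w-w^*|^2)$. For interior samples, $|P_p(w^*)|\lesssim B^2|\hat x_p^Tw^*|$. Define
\begin{align*}
\mathcal M_k&=\{(p,r):I_p(w_r(j))\ne I_p(w_r^*)\text{ for some }j\ge k\},\\
\Phi_k^2&=\frac{d^2}{mn_1}\sum_p\Big(\sum_{r:(p,r)\in\mathcal M_k}|\hat x_p^Tw_r^*|\Big)^2 .
\end{align*}
Summing over the neurons and using $B^2\le\Lambda d$, we obtain
\begin{equation}\label{Zup}
|Z_k|\le\frac{CB}{\sqrt m}|W(k)-W^*|^2+C\Lambda\Phi_k .
\end{equation}

If $(p,r)\in\mathcal M_{k+1}$, then $|\hat x_p^Tw_r^*|\le R_r'(k+1)$. Also $|\hat x_p^Tw_r(0)|\le R_r$, because $I_p$ is not constant on the ball of radius $R_r$ about $w_r(0)$. By Lemma \ref{stab}(c) and \eqref{tail},
\[
\Phi_{k+1}\le|A_RR'(k+1)|\le3\Lambda^2\sqrt\omega\,|u(k+1)| .
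\]
Suppose that $\mathcal M_k=\mathcal M_{k+1}$. Then $\Phi_k=\Phi_{k+1}$. For $c_1$ small enough in \eqref{small}, the last term of \eqref{Zup} is therefore at most $|u(k+1)|/4$. Combining \eqref{tail}, \eqref{Zlow} and \eqref{Zup} proves \eqref{qrate} for this $k$.

The sets $\mathcal M_k$ are decreasing subsets of $[n_1]\times[m]$. Hence $\mathcal M_k\ne\mathcal M_{k+1}$ for at most $mn_1$ values of $k$.
\end{proof}

\section{Proof of Section 5}

In both examples, $T=1/2$ and $\Omega$ is the ball of radius $3/4$. We use Lemma \ref{init} with $\delta=1/100$. On its event, \eqref{inv} holds at $W(0)$ by the same argument as before. Let $u^0$ be the initial residual for $f=g=0$. Independence of the signs gives $\E|u^0|^2\le C_d$. Each use of Markov's inequality for the initialization has failure probability $1/100$.

\subsection{Proof of Theorem \ref{lower}(1)}
\begin{proof}
Take the interior samples $x_1=(1/4,0,1)$ and $x_2=(1/4,\theta,1)$, and the initial sample $x_3=(0,0,1)$. Let $f(t,\xi)=U\cos(\pi\xi/\theta)$ and $g=0$. With $e=(1,-1,0)/\sqrt2$, we have $u(0)=u^0-Ue$.

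Write $v=\alpha e+v'$ with $v'=(t/\sqrt2,t/\sqrt2,t')$. By \eqref{pair}, $\|e\|_H^2\lesssim\theta$. Moreover,
\[
G_{v'}=t\nabla\psi_1+t'\nabla\psi_3-tG_e .
\]
The functions $\nabla\psi_1$ and $\nabla\psi_3$ are linearly independent and do not depend on $\theta$. So, for small $\theta$,
\[
|v'|\lesssim\|v'\|_H\lesssim\|v\|_H+\sqrt\theta\,|\alpha| .
\]
Since $|\alpha|\le|v^{\rm in}|$, Lemma \ref{gram}(2) now gives
\begin{equation}\label{three}
\theta\alpha^2+|v'|^2\lesssim\sqrt{\log(1/\theta)}\,\|v\|_H^2 .
\end{equation}
This proves the bounds on $\lambda_0$. In the stated range of $m$, Lemma \ref{init} applies and $\ell\asymp\log(1/\theta)$. We take $\theta$ so small that $U\le\ell$.

The first step is $-J(0)^Tv$ with $v=\eta H(0)^{-1}u(0)$. By \eqref{inv} and \eqref{three}, $|\alpha|\lessapprox\theta^{-1}$ and $|v'|\lessapprox\theta^{-1/2}$. By \eqref{sup}, every neuron moves by $\lessapprox\sqrt\theta$, and so stays in the ball $|w|\le B$.

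On this ball, $\Psi=\psi_1-\psi_2$ satisfies $|\Psi|\lesssim B^3\theta$. Where in addition $|w^Tx_1|>B\theta$, the two indicators agree, and $|\nabla\Psi|=2|G_e|\lesssim B^2\theta$. A neuron starting in this region moves by
\[
\lessapprox(\theta|\alpha|+|v'|)/\sqrt m\lessapprox\theta .
\]
Hence there is a deterministic $s\lessapprox\theta$ such that each neuron with $|w_r(0)^Tx_1|>s$ stays in the region throughout its step. It changes $\Psi$ by $\lessapprox\theta^2$. By Markov's inequality there are $\lessapprox m\theta$ other neurons, and each changes $\Psi$ by $\lessapprox\theta$. Therefore
\[
|e^T(u(1)-u(0))|\le\frac1{2\sqrt m}\sum_r|\Psi(w_r(1))-\Psi(w_r(0))|\lessapprox\sqrt m\,\theta^2 .
\]
By the upper bound on $m$, the left side is at most $1$. Markov's inequality also gives $|u^0|\le C$. Thus $|u(1)|\ge U-C-1$ and $|u(0)|\le U+C$. A sufficiently large $U=U(\kappa)$ completes the proof.
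\end{proof}

\subsection{Proof of Theorem \ref{lower}(2)}
\begin{proof}
In this proof, constants may depend on $d$ and $\eta$, and the integer $M$ tends to infinity. Write spatial points as $\xi=(\xi_1,\xi')$. For a weight, write $\bar w=(\bar w_1,\bar w')$ and $\zeta=(\bar w',b)\in\R^d$.

\emph{Step 1: a profile.} Let $N=d+7$ and $\mathcal C=\R\times\{|\xi'|<1/2\}$. For $\chi\in C_c^\infty(\mathcal C)$, define
\[
F(\bar w_1,\zeta)=\int\sigma(\bar w^T\xi+b)\,\partial_1^N\chi(\xi)\,d\xi .
\]
The function $F$ is positively homogeneous of degree three. It is even, because $\sigma(z)-\sigma(-z)=z^3$ and $\partial_1^N\chi$ annihilates cubic polynomials.

Each component of $\nabla F$ has the form $\int\sigma'(\bar w^T\xi+b)\partial_1^{N-1}\tilde\chi\,d\xi$ with $\tilde\chi\in C_c^\infty(\mathcal C)$. This integral vanishes for $|b|>C|\bar w|$, since its first factor is then a polynomial of degree at most two on the support. Derivatives orthogonal to $\bar w$ integrate to zero. So $\partial_1$ may be replaced by $\bar w_1/|\bar w|$ times the derivative along $\bar w/|\bar w|$. For $|b|\le C|\bar w|$, the integral is thus $O(|\bar w_1|^{N-1}|\bar w|^{3-N})$. Consequently,
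\begin{equation}\label{decay}
|\nabla F(\bar w_1,\zeta)|\lesssim\bar w_1^2\,(1+|\zeta|/|\bar w_1|)^{-d-4}.
\end{equation}

Put $\Gamma_\chi(\zeta)=\partial_bF(1,\zeta)$, which is linear in $\chi$. We claim that $\int\Gamma_\chi|\Gamma_\chi|\,d\zeta\ne0$ for some $\chi$. Otherwise, differentiation in $\chi$ gives $\int|\Gamma_\chi|\Gamma_{\tilde\chi}\,d\zeta=0$ for all $\chi$ and $\tilde\chi$. This says that the continuous function
\[
\Theta(\xi)=\int|\Gamma_\chi(\zeta)|\,\sigma'(\xi_1+\bar w'\cdot\xi'+b)\,d\zeta
\]
satisfies $\partial_1^N\Theta=0$ in the sense of distributions on $\mathcal C$. Hence $\Theta(\cdot,0)$ is a polynomial. By dominated convergence it tends to $0$ at $-\infty$, so it vanishes identically. This forces $\Gamma_\chi=0$. But $\partial_b^3\Gamma_\chi(0,b)=6\int\partial_1^N\chi(-b,\xi')\,d\xi'$, which is not identically zero when $\chi\ge0$ and $\chi\ne0$. This proves the claim, and we fix such a $\chi$.

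\emph{Step 2: rescaling.} Let $x(\xi)=(0,\xi_1/M,\xi',1)$ and
\[
G^\circ(w)=\int\sigma'(w^Tx(\xi))\,x(\xi)\,\partial_1^N\chi(\xi)\,d\xi=\nabla_w\big[M^{-3}F(\bar w_1,M\zeta)\big].
\]
The field $G^\circ$ is odd and $|G^\circ(w)|\lesssim|w|^2$. By \eqref{decay}, for fixed $k\ge0$ and $j\ge1$,
\begin{equation}\label{mom}
\E[|w|^k|G^\circ|^j]\lesssim M^{-d-2j}.
\end{equation}
For $x=(0,\xi,1)$, put $D_\xi=\partial_b+\xi'\cdot\nabla_{\bar w'}$. Substitute $\zeta\to\zeta/M$, and use \eqref{decay}, homogeneity and oddness of $\nabla F$. This gives, uniformly for $|\xi|\le1$,
\[
M^{d+4}\,\E\big[(w^Tx)(x^TG^\circ)|x^TG^\circ|\big]\longrightarrow c_d\,\xi_1\int(D_\xi F\,|D_\xi F|)(1,\zeta)\,d\zeta,
\]
where $c_d>0$. The limit is continuous in $\xi$, and by Step 1 it is nonzero at $(1/2,0)$. So there is a fixed ball $\mathcal D$ about $(1/2,0)$, of radius at most $1/8$, such that for large $M$,
\begin{equation}\label{main}
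\big|\E\big[(w^Tx)(x^TG^\circ)|x^TG^\circ|\big]\big|\gtrsim M^{-d-4}\qquad(\xi\in\mathcal D).
\end{equation}

\emph{Step 3: the data.} Let $n'=M^{d+40}$. Draw $\xi^{(1)},\dots,\xi^{(n')}$ independently and uniformly from a fixed bounded cylinder in $\mathcal C$ containing the support of $\chi$. Take the points $x(\xi^{(j)})$ as initial samples. Add $n'$ initial samples drawn uniformly from $\mathcal D$, which we call test points. Add one interior sample $x_1=(1/4,0,1)$.

The Monte Carlo approximation of the integral defining $G^\circ$ has the form $G_{\hat v}$ with $|\hat v|\lesssim1$. Its mean squared error in $L^2(\gamma)$ is $O(1/n')$. The probability that two of the $\xi^{(j)}$, or two test points, are within distance $M^{-3}$ is $O(M^{80-d})$. We can therefore fix the samples so that
\[
\|G_{\hat v}-G^\circ\|_\gamma\lesssim M^{-d/2-20},\qquad\theta\ge M^{-4}.
\]
Lemma \ref{gram}(2) and the bound $\lambda_0\lesssim1/n_2$ give $M^{-d-61}\le\lambda_0\le M^{-d}$. Set
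\[
\alpha=M^{d+51},\qquad m=M^{2d+96},\qquad f\equiv\alpha\E[\nabla\psi_1^TG^\circ],\qquad g(x)=\alpha\E[\sigma'(w^Tx)x^TG^\circ].
\]
By \eqref{mom}, we may take $U\asymp M^{49}$. The stated bounds on $\theta$, $U$ and $m$ follow, and Lemma \ref{init} applies.

\emph{Step 4: the first step.} Let $G_{v^\circ}$ be the orthogonal projection of $G^\circ$ onto $\{G_v:v\in\R^n\}$ in $L^2(\gamma)$. Then
\[
u(0)=u^0-\alpha H^\infty v^\circ,\qquad\|v^\circ\|_H\lesssim M^{-d/2-2},\qquad\|v^\circ-\hat v\|_H\lesssim M^{-d/2-20}.
\]
Put $v=-H(0)^{-1}u(0)/\alpha$ and $s=\eta\alpha/\sqrt m=\eta M^3$. The NGD step is
\[
w_r(1)=w_r(0)+a_rsG_v(w_r(0)),
\]
and $H(0)(v-v^\circ)=(H^\infty-H(0))v^\circ-u^0/\alpha$. By independence, \eqref{sup} and the homogeneity of $G_{v^\circ}$,
\[
\E|(H^\infty-H(0))v^\circ|^2\lesssim m^{-1}\E[|w|^4|G_{v^\circ}|^2]\lesssim m^{-1}\|v^\circ\|_H^2 .
\]
Markov's inequality and \eqref{inv} give $\|v-\hat v\|_H\lesssim M^{-d/2-20}$. In particular $|v|\lesssim M^{11}$. Now apply Lemma \ref{init} to $v-\hat v$, and Markov's inequality to the fixed functions $G_{\hat v}-G^\circ$ and $G^\circ$. With \eqref{sup}, this gives
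\begin{equation}\label{close}
|[G_v-G^\circ]|\lesssim M^{-d/2-20},\qquad|[G^\circ]|\lesssim M^{-d/2-2},\qquad\max_r|G_v(w_r(0))|\lesssim B^2M^{11}.
\end{equation}

\emph{Step 5: the nonlinear remainder.} Let $\mathcal R(z,t)=\sigma(z+t)-\sigma(z)-\sigma'(z)t$. At a test point $x$, the entry of $u(1)-(1-\eta)u(0)$ is $X_x(G_v)/\sqrt{n_2}$, where
\[
X_x(G)=\frac1{\sqrt m}\sum_ra_r\,\mathcal R\big(w_r(0)^Tx,\ a_rs\,x^TG(w_r(0))\big).
\]
We have $|\partial_t\mathcal R|\lesssim|t|(|z|+|t|)$. So \eqref{close} and Cauchy--Schwarz give, for every test point,
\[
|X_x(G_v)-X_x(G^\circ)|\lesssim\sqrt m\,s^2M^{-d-22}\cdot sB^2M^{11}\lesssim B^2M^{46}.
\]

Put $z=w^Tx$ and $t=s\,x^TG^\circ(w)$. Since $G^\circ$ is odd, $(z,t)$ and $(-z,-t)$ have the same law. Averaging over this symmetry and over the sign $a_r$ yields
\[
\frac{\E X_x(G^\circ)}{\sqrt m}=\frac14\E\big[|z+t|^3-|z-t|^3-6z|z|t\big]=\frac32\E[zt|t|]+O(\E[z^2|t|]).
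\]
The last equality follows by expanding separately for $|t|\ge|z|$ and $|t|\le|z|$. By \eqref{main} and \eqref{mom}, the first term on the right has modulus $\gtrsim M^{2-d}$, and the second is $O(M^{1-d})$. Hence $|\E X_x(G^\circ)|\gtrsim M^{50}$. Also
\[
\operatorname{Var}X_x(G^\circ)\lesssim\E[t^4(z^2+t^2)]\lesssim M^{6-d}.
\]
By Markov's inequality, the average of $(X_x(G^\circ)-\E X_x(G^\circ))^2$ over the test points is $O(1)$. These points are half of the $n_2$ initial samples, and $B^2\lesssim\log M$. Therefore $|u(1)-(1-\eta)u(0)|\gtrsim M^{50}$, while $|u(0)|\lesssim M^{49}$.

So $L(1)>L(0)$ for large $M$. The failure probabilities sum to less than $0.1$.
\end{proof}

\subsection{Proof of Corollary \ref{opt}}
\begin{proof}
If $a+b<4$, take $\kappa=\eta/2$ and the largest $m$ allowed in Theorem \ref{lower}(1). For small $\theta$ the assumed width condition holds, but its conclusion fails.

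If $b<2$, choose $d\ge100$ with $b+(4a+50c+26)/d<2$. In Theorem \ref{lower}(2), $\ell=O(\log(1/\lambda_0))$. So the width condition eventually holds along that sequence, and its conclusion again fails.
\end{proof}

\section{Auxiliary Lemmas}

The first lemma is a direct consequence of the matrix Chernoff inequalities.

\begin{lemma}[{\cite[Theorem 1.1]{Tropp}}]\label{chern}
Let $Y$ be a finite sum of independent positive semidefinite matrices of size at most $n$, each of norm at most $\kappa$ almost surely. With probability at least $1-\delta'$,
\[
0.995\,\lambda_{\min}(\E Y)-C\kappa\log\frac{2n}{\delta'}\le\lambda_{\min}(Y)\le\lambda_{\max}(Y)\le1.005\,\lambda_{\max}(\E Y)+C\kappa\log\frac{2n}{\delta'} .
\]
\end{lemma}

Let $h_k$ be the orthonormal Hermite polynomials for $\gamma$ on $\R$. We use the classical facts \cite[\S5.5 and \S8.22]{Sz}
\begin{equation}\label{herm}
\sup_{|t|\le1}|h_k(t)|\lesssim(k+1)^{-1/4},\qquad|h_{2k}(0)|\asymp(k+1)^{-1/4},\qquad h_{2k+1}(0)=0,
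\end{equation}
and $(h_{k-1}\gamma)'=-\sqrt k\,h_k\gamma$.

\begin{lemma}\label{oned}
Let $K\ge1$. For $j=0,1,2$, we have $\|\Pi_Kz_+^j\|_\gamma^2\asymp K^{-j-1/2}$, where $z_+^0=I\{z\ge0\}$. If $\varphi$ is supported in $[-1,1]$, then $\|\Pi_K\varphi\|_\gamma^2\lesssim\mathrm{TV}(\varphi)^2K^{-1/2}$.
\end{lemma}

\begin{proof}
Integration by parts gives $\E[\varphi h_k]=k^{-1/2}\int h_{k-1}\gamma\,d\varphi$ for $k\ge1$. For $k>j$, repeating it gives
\[
\E[z_+^jh_k]=\frac{j!\,\gamma(0)\,h_{k-j-1}(0)}{\sqrt{k(k-1)\cdots(k-j)}} .
\]
Apply \eqref{herm} and sum the squares over $k\ge K$.
\end{proof}

\begin{lemma}\label{orth}
Let $0<s\le1$, and let the samples $x_i$, $i\in\mathcal I\subset[n]$, be $s$-separated. Suppose each coordinate of $F_i$ is a finite sum of functions $\varphi(\hat x_i^Tw)Y(w^\perp)$. Here $\varphi\in L^2(\gamma)$, and $Y$ is a polynomial of degree at most two in the part $w^\perp$ of $w$ orthogonal to $x_i$. Then, for $K\ge K_s$,
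\[
\frac12\sum_{i\in\mathcal I}\|\Pi_KF_i\|_\gamma^2\le\Big\|\Pi_K\sum_{i\in\mathcal I}F_i\Big\|_\gamma^2\le\frac32\sum_{i\in\mathcal I}\|\Pi_KF_i\|_\gamma^2 .
\]
\end{lemma}

\begin{proof}
In Lagrange's identity, keep only the minors that involve the last coordinate. This gives $|x_i|^2|x_j|^2-(x_i^Tx_j)^2\ge|x_i-x_j|^2$, and hence
\begin{equation}\label{angle}
1-(\hat x_i^T\hat x_j)^2\ge|x_i-x_j|^2/4 .
\end{equation}

It suffices to treat scalar functions. The Hermite components of degree $k$ are isometric to the symmetric tensors in $(\R^{d+2})^{\otimes k}$ \cite[Chapter 4]{Jan}. For any orthonormal basis $(e_l)$, the product $\prod_lh_{k_l}(e_l^Tw)$ corresponds to a multiple of the symmetrization of $\bigotimes_le_l^{\otimes k_l}$. The tensor of $F_i$ is therefore an orthogonal sum
\[
\mathsf t_i=\sum_{S\subset[k],\ |S|\le2}\mathsf t_{i,S},
\]
where $\mathsf t_{i,S}$ has the factor $\hat x_i$ in every slot outside $S$, and its slots in $S$ lie in $x_i^\perp$. For $k\ge4$ there are at most $k^2$ terms, and
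\[
|\langle\mathsf t_{i,S},\mathsf t_{j,S'}\rangle|\le|\hat x_i^T\hat x_j|^{k-4}|\mathsf t_{i,S}||\mathsf t_{j,S'}| .
\]
By Cauchy--Schwarz and \eqref{angle}, for $i\ne j$ and $k\ge K_s$,
\[
|\langle\mathsf t_i,\mathsf t_j\rangle|\le k^2e^{-(k-4)s^2/8}|\mathsf t_i||\mathsf t_j|\le\frac1{2n}|\mathsf t_i||\mathsf t_j| .
\]
Expand $|\sum_i\mathsf t_i|^2$ and sum over $k\ge K$.
\end{proof}

The last lemma is a Gaussian analogue of the classical trace estimate for functions with half a derivative.

\begin{lemma}\label{slab}
Suppose $\|\Pi_KF\|_\gamma^2\le\Theta(K+1)^{-1/2}$ for all $K\ge0$. Then, for every unit vector $e$ and $0<t\le1$,
\[
\E[|F|^2I\{|e^Tw|\le t\}]\lesssim\Theta\,t\log^2(2/t).
\]
\end{lemma}

\begin{proof}
Let $z=e^Tw$. A polynomial of degree less than $K$ can be written as $P=\sum_{k<K}h_k(z)Y_k(w^\perp)$. By Cauchy--Schwarz and \eqref{herm}, $\E[|P|^2\mid z]\lesssim\sqrt K\|P\|_\gamma^2$ for $|z|\le1$. Hence
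\[
\|P\,I\{|z|\le t\}\|_\gamma^2\lesssim t\sqrt K\,\|P\|_\gamma^2 .
\]
Let $j_0=\lceil2\log_2(1/t)\rceil$. Split $F$ into its mean, its components with degrees in $[2^j,2^{j+1})$ for $0\le j<j_0$, and the tail $\Pi_{2^{j_0}}F$. By the last display, each polynomial piece has squared norm $O(\Theta t)$ on the slab. By hypothesis, the tail has squared norm at most $\Theta t$ on the whole space. The triangle inequality over these $j_0+2$ pieces proves the lemma.
\end{proof}

\end{document}
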